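# OPTIMAL COMPONENT-WISE COVERAGE WITH FINITE INTERVALS UNDER HETEROGENEOUS DISTRIBUTION SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online conformal tracker confined to a finite range of quantile estimates loses coverage when a component shifts out of that range. The main theorem for Boundary-aware Conformal Recalibration (BaCR) expresses this loss through clipping and reset terms, which need not vanish. We remove these terms and determine the best coverage guarantee possible for a given amount of interval expansion. Our method, *Pooled Boundary Recalibration* (PBR), shares one expansion budget among all $N$ components. It gives a deterministic two-sided coverage bound for every component on every sequence. Suppose the stream splits into $S$ regimes, each repairable in hindsight up to $\Delta$ excess misses, and the budget is $c\ge2$ times the repair cost. Then the minimax coverage error after $T$ rounds is of order

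$$\frac{\Delta}{T}\left(S+\frac{\ln N}{\ln(e+c\ln N/S)}\right).$$

PBR attains this rate without knowing $S$, and randomization cannot improve it. A scale-free version stays within a factor $1+\varepsilon$ of the cheapest fixed repair, up to an additive allowance. Sharing the budget is necessary: for $1<c<2$, every deterministic method that calibrates components separately has worst-case error $\Omega(T^{-1/2})$, while PBR has error $O(1/T)$.

## 1 INTRODUCTION

Prediction intervals for a multivariate time series should be reliable for each component. Shifts rarely affect all components equally, so a good average can hide a few severe failures. Widening every interval repairs these failures at a cost proportional to the dimension.

BaCR (Anonymous, 2027) addresses this problem with trackers that move within a finite quantile grid and a periodic recalibrator that expands the grid where needed. Its Theorem 1 states that, for each component $j$,

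$$\widehat{\mathrm{Cov}}_{j,T}-(1-\alpha)=-\mathcal G_{j,T}-\Big(1-\frac\alpha2\Big)\bar\pi^{\rm wid}_{j,T}+\frac\alpha2\bar\pi^{\rm nar}_{j,T}.\tag{1}$$

The first term collects tracker movements between resets. The other two measure updates lost at the outer and inner boundaries. The identity holds on every sequence, but its terms are shown to be small only under further conditions. It also places no bound on the expansion used.

Any guarantee must account for expansion, since an infinite interval always covers. We therefore ask how small the error of the worst component can be when total expansion must stay comparable to what was needed in hindsight. Our contributions are as follows:

- We replace the three terms of Eq. 1 by an explicit bound that holds on every sequence, together with a bound on total expansion in every round (Theorem 1). PBR can wrap BaCR, whose interval it issues whenever the running coverage error lies in a prescribed band.
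- We prove matching lower bounds for randomized methods. As $N\to\infty$, the optimal number of excess misses is between $\Delta-1$ and $\Delta+1$ times $(1+o(1))\ln N/\ln\ln N$ (Theorem 2).
- We show that separate calibration of the components is polynomially worse in $T$ (Theorem 3). A complementary result treats shifts of unrestricted speed (Proposition 1).

## 2 RELATED WORK

**Online Conformal Prediction.** ACI (Gibbs & Candès, 2021) has error $O(1/T)$ but may output the whole line. So may the truncation rule of Gui et al. (2026) and the barrier rule of Liang et al. (2026), which optimally trade long-run coverage against training-conditional coverage. Quantile tracking (Angelopoulos et al., 2023) and its multi-level extension (Ding et al., 2025) give finite outputs, with error bounds that grow with the largest residual. Liu et al. (2026) obtain error $O(\sqrt{\ln T/T})$ for polynomially growing residuals. Each of these methods treats one series, so Theorem 3 applies when it is run on each component.

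**Calibration under Range Constraints.** Identities with boundary terms also appear in Lai & Raskutti (2026) and Opoku & Banahene (2026). Zhang et al. (2026) study general constrained gradient equilibrium and obtain rates of order $T^{-1/2}$ against blockwise constrained adversaries. Srinivas (2025) is closest to our efficiency criterion. For one series, he shows that approximating the best fixed interval in hindsight costs a multiplicative factor in misses. Our benchmark must be valid on every window, which makes the cost additive, and it is shared across components.

**Borrowed Techniques.** Our tracker is the truncation rule of Gui et al. (2026), with a finite interval replacing the whole line. The boundary statistic is the CUSUM of Page (1954). Exponential potentials and lower bounds by nested subsets are standard in online load balancing (Aspnes et al., 1997; Azar et al., 1995). Our restarts resemble the phases of marking algorithms (Fiat et al., 1991), and the worst-component objective resembles min-max paging (Chiplunkar et al., 2023). The new step is an allocation under which each boundary alarm certifies part of the hindsight optimum.

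## 3 PROBLEM SETUP

**Ranges and Expansions.** Fix $N\ge2$ and $0<\alpha\le1/2$. Before round $t$, component $j$ has a finite range $[L_{j,t},U_{j,t}]$. For BaCR, its endpoints are the point forecast plus the estimated residual quantiles at $q_{\min}$ and $q_{\max}$. Given positive predictable units $u^\pm_{j,t}$, an *expansion* $x\ge0$ produces

$$O_{j,t}(x)=[L_{j,t}-xu^-_{j,t},\;U_{j,t}+xu^+_{j,t}].$$

With units $1/2$, $x$ is the added width. With the distances from the estimated median as units, $1+x$ is a scale factor as in BaCR.

The target $Y_{j,t}$ is revealed after the round. Its *overshoot* is

$$r_{j,t}=\min\{x\ge0:Y_{j,t}\in O_{j,t}(x)\}.$$

We make no assumption on the targets or the quantile estimates.

**Component-wise Coverage.** For issued intervals $\widehat C_{j,t}$, define the *deficit*

$$z_{j,T}=\sum_{t=1}^T\big(\mathbf 1\{Y_{j,t}\notin\widehat C_{j,t}\}-\alpha\big).$$

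Thus $\widehat{\mathrm{Cov}}_{j,T}-(1-\alpha)=-z_{j,T}/T$.

**Hindsight Benchmark.** A *window* is a set of consecutive rounds. Fix a tolerance $\Delta\ge1$. Call $x\ge0$ *valid* for component $j$ on a window $\mathcal I$ if

$$\sum_{t\in W}\big(\mathbf 1\{r_{j,t}>x\}-\alpha\big)\le\Delta\qquad\text{for every window }W\subseteq\mathcal I.\tag{2}$$

The valid values form a closed half-line. Let $x_j^*(\mathcal I)$ be its smallest element, and put

$$\mathrm{OPT}(\mathcal I)=\sum_jx^*_j(\mathcal I).$$

This is nondecreasing in $\mathcal I$. It disregards arbitrarily large outliers whose frequency respects Eq. 2.

The benchmark is tied to Eq. 1. Suppose BaCR's trackers run with step size $\eta\le1$ at a fixed scale $1+x$, without resets, and are never clipped outward. Telescoping their updates shows that $x$ is valid with $\Delta=1/\eta$. For this tolerance, OPT is therefore at most the cost of any fixed expansion that eliminates the widening term.

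For $B\in(0,\infty]$, let $S_T$ be the least number of windows that partition $[1,T]$ and each have $\mathrm{OPT}\le B$. We call these windows *regimes*. A single round has $\mathrm{OPT}=0$, so $S_T$ is defined for every sequence.

## 4 METHODOLOGY

**Overview.** PBR has two modules. A recalibrator sets the expansions $x_{j,t}$ once every $P$ rounds. A tracker for each component decides when to use its expansion. Each expansion consists of a *floor*, already proved necessary, and a *margin* drawn from a common pool.

**Component-wise Trackers.** Fix $Z>0$ and any base interval $C^{\rm base}_{j,t}\subseteq O_{j,t}(0)$, such as the output of BaCR running in the background. Issue

$$\widehat C_{j,t}=\begin{cases}O_{j,t}(x_{j,t}),&z_{j,t-1}\ge Z,\\ C^{\rm base}_{j,t},&|z_{j,t-1}|<Z,\\ \emptyset,&z_{j,t-1}\le-Z.\end{cases}\tag{3}$$

The estimated median can replace the empty set if the target never equals it.

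**Pooled Recalibrator.** Choose a positive $C^1$ function $\sigma$ on $[0,B]$, or on $[0,\infty)$ if $B=\infty$, with $|\sigma'|\le1$. It gives the size of the pool when the floors sum to $m$. Define

$$\mu(m)=\int_0^m\frac{du}{\sigma(u)}.$$

Each component has a floor $\ell_j$, a strike count $k_j$, and a boundary statistic $y_j$. Write $m=\sum_j\ell_j$. The common *clock* is $\theta=\theta^\circ+\mu(m)$, where $\theta^\circ$ is its value at the last restart.

For $1\le i\le I:=2\lceil\log_2N\rceil+1$, put $p_i=1/(i(i+1))$ and $a_i=(2^i-1)/p_i$. The expansions are

$$x_j=\ell_j+s_j,\qquad s_j=\frac{\sigma(m)}N\sum_{i=1}^Ip_i\,2^{ik_j}e^{-a_i\theta}.\tag{4}$$

A strike raises one component's share of the pool. It also advances the clock, which reduces the margins of the other components.

**Algorithm 1: PBR**

Initialize all $\ell_j,k_j,y_j,z_j$ and $\theta^\circ$ to zero. In each period of $P$ rounds:

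1. Compute the expansions by Eq. 4.
2. In each round, issue Eq. 3, observe $f_{j,t}=\mathbf 1\{r_{j,t}>x_j\}$, and set $y_j\leftarrow\max\{0,y_j+f_{j,t}-\alpha\}$.
3. Let $\mathcal A$ contain the components for which $y_j$ exceeded $\Delta$ during the period.
4. If $m+\sum_{j\in\mathcal A}s_j\le B$, *strike* each $j\in\mathcal A$: set $\ell_j\leftarrow x_j$, $k_j\leftarrow k_j+1$ and $y_j\leftarrow0$.
5. Otherwise *restart*: set $\theta^\circ\leftarrow\theta$, then set all $\ell_j$ and $y_j$ to zero. Keep the strike counts.

The additional cost is $O(N)$ arithmetic operations per round and $O(N\log N)$ per period.

## 5 THEORETICAL ANALYSIS

All proofs are in Appendix A. Define

$$\Lambda(\theta)=\theta+\frac{\ln N}{\ln(e+\ln N/\theta)},\qquad\Lambda(0)=0.$$

This function is increasing. It satisfies $\Lambda(\theta)\le\theta+\ln N$, and $\Lambda(a\theta)\le a\Lambda(\theta)$ for $a\ge1$.

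**Theorem 1 (Component-wise coverage without boundary terms).** *Let $M_t=\min\{B,\mathrm{OPT}([1,t])\}$, with $M_0=0$, and let $\theta_T=S_T\,\mu(M_T)$. On every sequence, PBR satisfies*

$$\sum_jx_{j,t}\le M_{t-1}+\sigma(M_{t-1})\qquad\text{in every round }t.\tag{5}$$

*Moreover, for every component $j$ and every $T$,*

$$-\frac{Z+1+(\Delta+P)\big(S_T+14\Lambda(\theta_T)\big)}T\le\widehat{\mathrm{Cov}}_{j,T}-(1-\alpha)\le\frac{Z+1}T.\tag{6}$$

*If $\theta_T$ stays bounded as $N\to\infty$, then $14\Lambda(\theta_T)$ can be replaced by $(1+o(1))\ln N/\ln\ln N$.*

Two choices of pool are of particular interest.

| Budget rule | $\sigma(m)$ | Total expansion in round $t$ | Bound on $\theta_T$ |
|---|---|---|---|
| Capped: $B<\infty$, $c>1$ | $cB-m$ | $\le cB$ | $S_T\ln\frac c{c-1}$ |
| Scale-free: $B=\infty$, $0<\varepsilon\le1$, $b>0$ | $\varepsilon m+b$ | $\le(1+\varepsilon)\mathrm{OPT}([1,t-1])+b$ | $\frac1\varepsilon\ln\big(1+\frac{\varepsilon\,\mathrm{OPT}([1,T])}b\big)$ |

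Under the capped rule, the dependence on $N$ is paid once, however many regimes occur. Under the scale-free rule, $S_T=1$, and every component attains nominal long-run coverage whenever $\mathrm{OPT}([1,T])\le e^{o(T)}$.

**Remark 1 (Accurate and misspecified estimates).** Use the capped rule with $c\ge2$. Suppose there are $S$ fixed windows partitioning $[1,T]$, each with a fixed expansion vector $x^*$ of total at most $B$. Suppose that within each window $\Pr(r_{j,t}>x_j^*\mid\text{past})\le\alpha/2$. Take $\Delta=\log_2(NT/\delta)$. With probability at least $1-\delta$, every component has coverage error

$$O\!\left(\frac{Z+(P+\log(NT/\delta))(S+\log N)}T\right).$$

Exact conditional quantiles on BaCR's grid $[0.01,0.99]$ with $\alpha=0.1$ are the special case $x^*=0$, $S=1$. In that case, Remark 1 of Anonymous (2027) bounds the expected error by $O((\eta P)^{-1}+\eta)$, which does not decrease with $T$.

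**Lower Bounds.** We now fix $O_{j,t}(x)=[-1-x,1+x]$, so that any overshoots can be realized by $Y_{j,t}=1+r_{j,t}$. A *method* is any online rule that chooses expansions $x_{j,t}$ and sets $\widehat C_{j,t}\subseteq O_{j,t}(x_{j,t})$. It may randomize, use all past targets, and update in every round.

**Theorem 2 (Optimality).** *The following hold for every sufficiently large $T$.*

*(a) Let $c>1$ and $S\ge1$. For every method with $\sum_jx_{j,t}\le cB$, there are a fixed sequence with $S_T\le S$ and a component $j$ such that*

$$\mathbb E z_{j,T}\ge\frac{\Delta}{24}\big(S+\Lambda(S/c)\big)-1.$$

*As $N\to\infty$ with the other parameters fixed, the right side can be replaced by $(\Delta-1-o(1))\ln N/\ln\ln N$.*

*(b) Let $M>0$ and $\mu_\varepsilon=\varepsilon^{-1}\ln(1+\varepsilon M/b)$. For every method obeying the scale-free budget, there are a fixed sequence with $\mathrm{OPT}([1,T])\le M$ and a component $j$ such that*

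$$\mathbb E z_{j,T}\ge\frac{\Delta}{52}\big(1+\mu_\varepsilon+\Lambda(\mu_1)\big)-1.$$

Take $Z,P\le\Delta$. For $c\ge2$ we have $\ln\frac c{c-1}\le2/c$. Theorems 1 and 2(a) therefore identify the minimax deficit as

$$\Theta\big(\Delta\,(S+\Lambda(S/c))\big),$$

with absolute constants and up to one miss. The bounds also match for each fixed $c>1$, with constants depending on $c$.

For the scale-free rule, $\mu_\varepsilon\le\mu_1/\varepsilon$, so the bounds match for each fixed $\varepsilon$. They match uniformly in $\varepsilon$ when $\mu_\varepsilon\ge\ln N$.

**Necessity of Pooling.** Call a deterministic method *separable* if its choices for component $j$ depend only on that component's past. They may also depend on $j$, $N$, $T$ and all parameters. With constant frozen estimates, BaCR is separable, because it fits its affine head to one objective per component.

**Theorem 3 (Separable methods are polynomially worse).** *Let $c>1$ and $n=\lfloor c\rfloor+1\le N$. Suppose a separable method keeps total expansion at most $cB$ on all sequences with $S_T\le n$. Then, on some sequence with $S_T=1$, some component has*

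$$z_{j,T}\ge(T/2)^{1/n}-2.$$

Under the same cap, PBR's deficit on all these sequences is bounded independently of $T$. For $c<2$, the coverage errors are thus $\Omega(T^{-1/2})$ and $O(1/T)$, already with two components.

**Unrestricted Shifts.** Eq. 6 is uninformative when regimes change every few rounds. A guarantee is still possible if the hindsight repair has miss rate strictly below $\alpha$. The next result uses exponential stretching of a tracker, as in Feldman et al. (2023).

**Proposition 1.** *Let $0\le\beta<\alpha$, $g=\alpha-\beta$ and $c>2/g$. Suppose there are expansions $x^*_{j,t}$ with $\sum_jx^*_{j,t}\le B$ in every round and*

$$\sum_{t\in W}\big(\mathbf 1\{r_{j,t}>x^*_{j,t}\}-\beta\big)\le\Delta$$

*for every component and window. Never reset $y_j$, and use Eq. 3 with*

$$x_{j,t}=\frac{B}{gN}e^{\lambda y_{j,t-1}},\qquad\lambda=\frac{\ln(cg/2)}{\Delta+1}.$$

*Then total expansion is at most $cB$ in every round, and*

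$$-Z-1\le z_{j,T}\le Z+1+(\Delta+1)\Big(1+\frac{\ln(2N)}{\ln(cg/2)}\Big).$$

*Conversely, every method with cap $cB$ has, on some such sequence, a component whose expected deficit reaches $\frac\Delta8\max\{1,\ln N/\ln\lceil4c\rceil\}$.*

These bounds match up to absolute constants when $c\ge4/g^2$ and $Z\le\Delta$.

## 6 CONCLUSION

A shared expansion budget turns the decomposition in Eq. 1 into a coverage guarantee with finite intervals and a minimax optimal rate. The guarantee concerns a modified procedure, and Theorem 3 shows that tuning a separable one cannot achieve it.

The analysis assumes immediate feedback and controls expansion rather than the Winkler score. We have not determined the optimal dependence on $c$ as $c\downarrow1$, or on $\varepsilon$ when $\mu_\varepsilon<\ln N$. We report no experiments.

## A THEORETICAL ANALYSIS

### A.1 Coverage and Expansion of PBR

Restarts divide time into *epochs*. Restarts and strikes of component $j$ together divide time into *stages* of $j$. By its recursion, $y_j$ is the largest sum of $f_{j,t}-\alpha$ over suffixes of the current stage, including the empty suffix.

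Since $a_i\ge2>\sigma'$, we have

$$\frac{d}{dm}\ln\big(\sigma(m)e^{-a_i\mu(m)}\big)=\frac{\sigma'(m)-a_i}{\sigma(m)}<0.\tag{7}$$

**Lemma 1 (Tracker bound).** *Let $F_{j,T}=\max_{W\subseteq[1,T]}\sum_{t\in W}(f_{j,t}-\alpha)$, where the empty window is allowed. For any expansions, Eq. 3 gives*

$$-Z-1\le z_{j,T}\le Z+1+F_{j,T}.$$

*Proof.* The deficit falls by at most $\alpha$ in a round and rises whenever it is at most $-Z$. This proves the lower bound.

Suppose $z_{j,T}\ge Z$, and let $t_0<T$ be the last time with $z_{j,t_0}<Z$. Then $z_{j,t_0+1}<Z+1$. In rounds $t_0+2,\dots,T$ the interval is $O_{j,t}(x_{j,t})$, so its miss indicator is $f_{j,t}$. These rounds add at most $F_{j,T}$. □

**Lemma 2 (Alarms certify the benchmark).** *At the start of each period, $m$ is at most the value of OPT on the elapsed part of the epoch. Every epoch ended by a restart has $\mathrm{OPT}>B$.*

*Proof.* Within a stage of $j$, the quantities $\ell_j$, $k_j$ and $\theta^\circ$ are constant, and $m$ is nondecreasing. By Eqs. 4 and 7, $x_{j,t}$ is nonincreasing during the stage.

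Suppose $j\in\mathcal A$, and let $x_j$ be its expansion in that period. Some window $W$ in the stage satisfies

$$\Delta<\sum_{t\in W}(f_{j,t}-\alpha)\le\sum_{t\in W}\big(\mathbf 1\{r_{j,t}>x_j\}-\alpha\big).$$

Hence $x_j<x_j^*(\mathcal I)$, where $\mathcal I$ is the epoch through that period.

Every floor is either zero or an expansion certified in this way during the current epoch. Thus $\ell_j\le x^*_j(\mathcal I)$ for all $j$, which proves the first claim. At a restart, use $x_j$ for $j\in\mathcal A$ and $\ell_j$ for the other components. This gives

$$\mathrm{OPT}(\mathcal I)\ge m+\sum_{j\in\mathcal A}s_j>B.\qquad\square$$

**Lemma 3 (Potential bound).** *At the start of every period and for every $i\le I$,*

$$\sum_j2^{ik_j}\le Ne^{a_i\theta}.\tag{8}$$

*Consequently, $\sum_js_j\le\sigma(m)$.*

*Proof.* Equality holds initially, and a restart changes neither side. Within an epoch, put $G(m)=Ne^{a_i(\theta^\circ+\mu(m))}$. Its derivative $G'=a_iG/\sigma$ is increasing by Eq. 7, so $G$ is convex.

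Keeping only the $i$-th term of Eq. 4 and using $p_ia_i=2^i-1$ gives

$$s_j\ge\frac{p_i\sigma(m)2^{ik_j}}{G(m)}=\frac{(2^i-1)2^{ik_j}}{G'(m)}.$$

Striking $\mathcal A$ changes $m$ to $m'=m+\sum_{j\in\mathcal A}s_j\le B$. The left side of Eq. 8 increases by

$$\sum_{j\in\mathcal A}(2^i-1)2^{ik_j}\le G'(m)(m'-m)\le G(m')-G(m).$$

This proves Eq. 8 by induction. Summing Eq. 4 over $j$ then gives $\sum_js_j\le\sigma(m)\sum_ip_i\le\sigma(m)$. □

**Lemma 4 (Number of strikes).** *Every component has $k_j\le14\Lambda(\theta)$. For bounded $\theta$ and $N\to\infty$, it has $k_j\le(1+o(1))\ln N/\ln\ln N$.*

*Proof.* Eq. 8 gives

$$k_j\le\frac{\ln N+a_i\theta}{i\ln2}\qquad(1\le i\le I).$$

We have $a_1=2$ and $a_i\le i(i+1)2^i\le5^i$. Put $\omega=\ln N/\theta\in(0,\infty]$ and distinguish three cases.

- If $\omega<5$, take $i=1$. Then $k_j\le7\theta/\ln2\le14\theta$.
- If $\omega\ge5^I$, take $i=I$. Then $k_j\le2\log_2N/I<1$, so $k_j=0$.
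- Otherwise take $i=\lfloor\log_5\omega\rfloor\ge\ln\omega/(2\ln5)$. Since $\ln(e+\omega)\le\frac32\ln\omega$ for $\omega\ge5$,

$$k_j\le\frac{4\ln5}{\ln2}\cdot\frac{\ln N}{\ln\omega}\le\frac{14\ln N}{\ln(e+\omega)}.$$

For the asymptotic claim, fix $\xi\in(0,1)$ and take $i=\lfloor(1-\xi)\log_2\ln N\rfloor$. Then $a_i\theta=o(\ln N)$, so $k_j\le(1+o(1))\ln N/((1-\xi)\ln\ln N)$. Let $\xi\downarrow0$. □

*Proof of Theorem 1.* The algorithm maintains $m\le B$, so Lemma 2 gives $m\le M_{t-1}$ in round $t$. By Lemma 3, total expansion is at most $m+\sigma(m)$. This is nondecreasing in $m$, which proves Eq. 5.

Let $E$ epochs meet $[1,T]$, and fix a partition into $S_T$ regimes. By Lemma 2, none of the first $E-1$ epochs lies inside one regime. Each therefore contains two adjacent rounds from different regimes. The epochs are disjoint, so $E\le S_T$. The clock in round $T$ is a sum of $E$ terms, each at most $\mu(M_T)$, and is thus at most $\theta_T$.

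Let $k_j$ be the strike count in round $T$. At most $k_j+E$ stages of $j$ meet $[1,T]$. Before the last period of a stage we have $y_j\le\Delta$, so $y_j\le\Delta+P$ throughout the stage. Splitting any window at the stage boundaries gives

$$F_{j,T}\le(\Delta+P)(k_j+S_T).$$

Lemmas 1 and 4 now give Eq. 6 and its asymptotic refinement. □

*Proof of Remark 1.* The indicator $f^*=\mathbf 1\{r_{j,t}>x_j^*\}$ satisfies

$$\mathbb E[2^{f^*-\alpha}\mid\text{past}]\le(1+\alpha/2)2^{-\alpha}\le1.$$

Fix a component and a starting round. By the maximal inequality for nonnegative supermartingales, the running sum of $f^*-\alpha$ exceeds $\Delta$ with probability at most $2^{-\Delta}$. A union bound over the $NT$ choices gives $S_T\le S$ with probability at least $1-\delta$. Apply Theorem 1. □

### A.2 Lower Bounds for General Methods

Put $h=\lfloor\Delta/(1-\alpha)\rfloor$. Then $h\ge\Delta/2$ and $\Delta-1<h(1-\alpha)\le\Delta$. In particular, an expansion that misses at most $h$ times is valid.

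**Nested Shifts.** Fix $\zeta\in(0,1/4]$, integers $q\ge2$ and $L\ge0$ with $q^L\le N$, and numbers $0<A_0\le\dots\le A_L$. Let $J_0$ be a set of $q^L$ components. Given $J_l$, choose $J_{l+1}\subset J_l$ uniformly among subsets of size $|J_l|/q$. Write $J_L=\{j^*\}$.

Phase $l\in\{0,\dots,L\}$ lasts $h$ rounds. During it, the components in $J_l$ have overshoot

$$v_l=\frac{A_l}{\zeta|J_l|},$$

and all other components have overshoot zero.

**Lemma 5 (Nested shifts).**

*(i) The window formed by phases $l_0,\dots,l_1$ has $\mathrm{OPT}\le\sum_{l=l_0}^{l_1-1}A_l/(\zeta q)$.*

*(ii) If a method has total expansion at most $A_l$ throughout phase $l$, for every $l$, then the expected final deficit of $j^*$ is at least $(L+1)h(1-\alpha-\zeta)$.*

*Proof.* (i) Consider a component whose last phase with positive overshoot in the window is $l$. Give it expansion $v_{l-1}$ if $l>l_0$. Give every other component expansion zero. The $v_l$ increase, so each component misses in at most one phase and its expansion is valid. The total is at most $\sum_{l=l_0+1}^{l_1}|J_l|v_{l-1}$, which is the stated sum.

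(ii) In a round of phase $l$, at most $A_l/v_l=\zeta|J_l|$ components have expansion at least $v_l$. Given $J_0,\dots,J_l$ and the method's randomness, $j^*$ is uniform on $J_l$. It is therefore missed with probability at least $1-\zeta$. □

**Lemma 6 (Number of phases).** *For every $\theta>0$, there are $L\ge0$ and $q\ge\max\{2,L/(\zeta\theta)\}$ with $q^L\le N$ and*

$$L+1\ge\min\Big\{\ln N,\ \frac{\ln N}{\ln(2+\ln N/(\zeta\theta))}\Big\}.$$

*For $\zeta=1/4$, the bound in Lemma 5(ii) is then at least $\frac\Delta{16}(\Lambda(\theta)-\theta)$.*

*Proof.* Put $q(L)=\max\{2,\lceil L/(\zeta\theta)\rceil\}$, and take the largest $L$ with $q(L)^L\le N$. Then $(L+1)\ln q(L+1)>\ln N$. If $L+1<\ln N$, we have $q(L+1)\le2+\ln N/(\zeta\theta)$. This proves the first claim.

For the second, use $2+4\omega\le(e+\omega)^2$ with $\omega=\ln N/\theta$, and $h(1-\alpha-\frac14)\ge\Delta/8$. □

**Lemma 7 (Deficits persist).** *In either part of Theorem 2, an admissible sequence can be extended to any greater length so that it remains admissible and every deficit falls by less than one.*

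*Proof.* In the $t$-th added round, if $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$, give every component an overshoot exceeding $cB$ in part (a), or $(1+\varepsilon)M+b$ in part (b). Otherwise use overshoot zero.

On an initial segment of the extension, the number of these outliers minus $\alpha$ times the length lies in $(-1,0]$. On any window of the extension it is less than $1\le\Delta$. Every expansion valid on the last regime therefore remains valid. The method misses all the outliers, which proves the claim about deficits. □

*Proof of Theorem 2(a).* First give one component overshoot $2cB$ for $Sh$ rounds. Each block of $h$ rounds has $\mathrm{OPT}=0$, and every round is missed. The deficit is $Sh(1-\alpha)\ge S\Delta/4$.

Next use nested shifts with $A_l=cB$, taking $L,q$ from Lemma 6 with $\theta=S/c$. Divide the $L+1$ phases into at most $S$ consecutive groups, each with at most $\lfloor L/S\rfloor+1$ phases. By Lemma 5(i), each group has

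$$\mathrm{OPT}\le\frac LS\cdot\frac{cB}{\zeta q}\le B.$$

For $\zeta=1/4$, the expected deficit of $j^*$ is at least $\frac\Delta{16}(\Lambda(\theta)-\theta)$. Averaging yields a fixed sequence and component with this bound.

Let $D$ be the larger of the two lower bounds. Since $\theta\le S$,

$$S+\Lambda(\theta)\le2S+(\Lambda(\theta)-\theta)\le24D/\Delta.$$

Lemma 7 extends the sequence to every larger $T$.

For fixed $\zeta$ and $\theta$, Lemma 6 gives $L+1\ge(1-o(1))\ln N/\ln\ln N$. Choose $\zeta$ so small that $h(1-\alpha-\zeta)\ge\Delta-1$. This gives the asymptotic claim. □

*Proof of Theorem 2(b).* First put $m_0=0$ and $m_{l+1}=m_l+2(\varepsilon m_l+b)$. Let $L$ be the largest index with $m_L\le M$. In phase $l=0,\dots,L$, give one component overshoot $m_{l+1}$ for $h$ rounds. Through phase $l$ we have $\mathrm{OPT}\le m_l$, so the budget is below $m_{l+1}$ and every round is missed. Also,

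$$\mu_\varepsilon\le\int_0^{m_{L+1}}\frac{du}{\varepsilon u+b}\le2(L+1).$$

The deficit is therefore at least $\frac\Delta4\max\{1,\mu_\varepsilon/2\}$.

Next take $\zeta=1/4$, and take $L,q$ from Lemma 6 with $\theta=\mu_1/2$. Use nested shifts with

$$m_0=0,\qquad A_l=2(m_l+b),\qquad m_{l+1}=m_l+\frac{A_l}{\zeta q}.$$

By Lemma 5(i), $\mathrm{OPT}\le m_l$ through phase $l$, so the budget in that phase is at most $A_l$. Moreover,

$$\ln(1+m_L/b)\le\frac{2L}{\zeta q}\le\mu_1,$$

so $m_L\le M$. Lemmas 5 and 6 give expected deficit at least $\frac\Delta{16}(\Lambda(\theta)-\theta)$, and averaging again fixes the sequence.

Let $D$ be the larger of the two bounds. Using $\mu_1\le\mu_\varepsilon$ and $\Lambda(\mu_1)\le2\Lambda(\theta)$,

$$1+\mu_\varepsilon+\Lambda(\mu_1)\le1+2\mu_\varepsilon+2(\Lambda(\theta)-\theta)\le52D/\Delta.$$

Apply Lemma 7. □

### A.3 Lower Bound for Separable Methods

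*Proof of Theorem 3.* Call round $t$ an *outlier round* if $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$. In these rounds every component has overshoot $2cB$. Call the other rounds *ordinary*. In an ordinary round, each overshoot will be either zero or $B$, and we call the latter a *hit*. On any window, expansion $B$ is valid for every component, and expansion zero is valid for a component with no hits there.

Let $D$ be the largest final deficit over all components and all such sequences in which at most one component is hit. These finitely many sequences have $S_T=1$, so the cap holds and all outliers are missed. In particular $D>-1$. Suppose, for a contradiction, that $(D+2)^n<T/2$.

Let $G_0$ be the ordered list of ordinary rounds, so $|G_0|\ge T/2$. We construct nested consecutive sublists $G_1\supseteq\dots\supseteq G_n$.

Given $G_{j-1}$, consider the sequence that hits only component $j$, and hits it exactly in those rounds of $G_{j-1}$ in which $x_{j,t}<B$. This is well defined because the method is deterministic. Every hit and every outlier is missed, so there are at most $D+1$ hits. Hence some consecutive sublist $G_j\subseteq G_{j-1}$ has no hits and satisfies

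$$|G_j|+1\ge\frac{|G_{j-1}|+1}{D+2}.$$

By our supposition, every $G_j$ is nonempty. Throughout $G_j$ we have $x_{j,t}\ge B$. Delete all hits after $G_j$, which does not change these expansions.

Now combine the $n$ component sequences. The hits of component $j$ occur at or after the start of $G_{j-1}$ and before the start of $G_j$. Time can therefore be divided into at most $n$ windows, each containing hits of only one component. Thus $S_T\le n$.

By separability, each component receives the same expansions as in its own sequence. In any round of $G_n$, total expansion is at least $nB>cB$. This contradicts the cap. □

### A.4 Unrestricted Shifts

*Proof of Proposition 1.* Fix a component and omit its index. Put

$$f^*_t=\mathbf 1\{r_t>x^*_t\},\qquad y^*_t=\max\{0,y^*_{t-1}+f^*_t-\beta\},\qquad y^*_0=0.$$

By assumption, $0\le y^*_t\le\Delta$. Let $w_0=B/(gN)$ and $w_t=w_0e^{\lambda(y_t-y^*_t)}$. Then $w_t\le x_{t+1}\le e^{\lambda\Delta}w_t$.

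If $y_t=0$, then $w_t\le w_0$. Otherwise $w_t\le w_{t-1}e^{\lambda(f_t-f^*_t-g)}$. The case $f_t-f_t^*=1$ requires $w_{t-1}\le x_t<r_t\le x_t^*$. In all cases,

$$(w_t-w_0)_+\le e^{-\lambda g}\big((w_{t-1}-w_0)_++(e^\lambda-1)x^*_t\big).$$

Summing over components and iterating gives

$$\sum_j(w_{j,t}-w_0)_+\le B\,\frac{e^\lambda-1}{e^{\lambda g}-1}\le\frac{Be^\lambda}g.$$

Hence $\sum_jx_{j,t+1}\le2Be^{\lambda(\Delta+1)}/g=cB$. In particular, $e^{\lambda y_{j,t}}\le cgN$. Since $F_{j,T}=\max_{t\le T}y_{j,t}$, Lemma 1 gives the deficit bound.

For the converse, use nested shifts with $A_l=cB$, $\zeta=1/4$, $q=\lceil4c\rceil$, $L=\lfloor\ln N/\ln q\rfloor$, and phases of length $\lfloor\Delta\rfloor$. During phase $l$, let $x^*$ give expansion $v_l$ to $J_{l+1}$ and zero to all other components, where $J_{L+1}=\emptyset$. Its total is at most $4cB/q\le B$, and it misses each component in at most one phase. The sequence is therefore admissible.

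The proof of Lemma 5(ii) gives expected deficit at least

$$\frac{(L+1)\lfloor\Delta\rfloor}4\ge\frac\Delta8\max\Big\{1,\frac{\ln N}{\ln q}\Big\}.$$

Averaging yields a fixed sequence and component with this bound. □
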